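\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title[Weak Poincar\'e inequalities from a one-spin recursion]
{Weak Poincar\'e inequalities and simulated annealing for the
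Sherrington--Kirkpatrick model from a one-spin recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the weak Poincar\'e inequality of Hou, Liu, and Yu for the
Sherrington--Kirkpatrick model at every inverse temperature $\beta<1$, and of its
consequences for simulated annealing and approximate counting. The inequality is
obtained for all defects $\eps>0$ at once, with a coefficient polynomial in $n$,
$1/\eps$, and the inverse failure probability.

Earlier proofs approximate posterior means or covariances through the
Thouless--Anderson--Palmer equations. We instead measure how well one spin can be
predicted by a function with small Dirichlet form. Deleting that spin in the planted
model shows that, up to a small additive error, this quantity contracts by $\beta^2$
each time the penalty on the Dirichlet form grows by an absolute constant factor.
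The argument needs no message passing, overlap concentration, random matrix theory,
or previous mixing theorem.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model is the basic mean-field spin glass.
Its disorder is a symmetric $n\times n$ matrix $A$ with zero diagonal and independent
entries $A_{ij}\sim N(0,1/n)$ for $i<j$. Let $\PP_{0,n}$ denote the law of $A$.
The Gibbs distribution at inverse temperature $\beta\ge0$ is
\[
 \mu_A(\sigma)=\mu_{\beta,A}(\sigma)=\frac{\exp(\beta H_A(\sigma))}{Z_{\beta,A}},
 \qquad H_A(\sigma)=\tfrac12\ip{\sigma}{A\sigma},\qquad \sigma\in\{\pm1\}^n .
\]
A step of Glauber dynamics picks a uniformly random site and redraws its spin from the
conditional law given all the others.

The high-temperature phase is $\beta<1$, and it was shown only recently that such local
updates sample efficiently in all of it \cite{HLY,DHMR,OpenAI}. These proofs first
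develop an accurate description of the Gibbs distribution in a random field, based on
the Thouless--Anderson--Palmer (TAP) equations, and that description takes most of the
work. We show that polynomial-time sampling does not need it.

\subsection{Our results}

For $f:\{\pm1\}^n\to\R$, put
\[
 \cE_{\mu}(f,f)=\frac1n\sum_{i=1}^n\E_\mu\Var_\mu[f\mid\sigma_{-i}],
 \qquad \osc(f)=\max f-\min f .
\]
The main result is the following weak Poincar\'e inequality (WPI).

\begin{theorem}[Weak Poincar\'e inequality]\label{thm:wpi}
Fix $0\le\beta_*<1$. There are $C,\Gamma>0$, depending only on $\beta_*$, with the
following property. For all $n\ge1$, $\beta\in[0,\beta_*]$, and $\delta\in(0,1]$, outside
a set of matrices of $\PP_{0,n}$-probability at most $\delta$,
\[
 \Var_{\mu_A}[f]\le Cn\Bigl(\frac{n^2}{\delta^2\eps}\Bigr)^{\Gamma}\cE_{\mu_A}(f,f)
   +\eps\osc(f)^2
\]
holds for all $\eps\in(0,1]$ and all $f:\{\pm1\}^n\to\R$.
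\end{theorem}

With $\beta_*=\beta$ and $\delta=n^{-D}$, the coefficient becomes
$Cn^{1+B\Gamma}\eps^{-\Gamma}$, where $B=2D+2$. This contains
\cite[Theorem~1.1]{HLY}, which has coefficient $Cn^{7+B\Gamma}\eps^{-\Gamma}$ and
assumes $\eps\ge n^{-M_0}$ for a fixed $M_0$. The next two statements contain
\cite[Theorem~1.2 and Corollary~1.3]{HLY}, on taking the accuracy to be $n^{-M}$.

\begin{theorem}[Simulated annealing]\label{thm:anneal}
Fix $0\le\beta<1$ and $D>0$, and let $n$ be sufficiently large. With
$\PP_{0,n}$-probability at least $1-n^{-D}$, the following holds for all $\eta\in(0,1)$.
Simulated annealing from the uniform distribution (Algorithm~\ref{alg:anneal}) takes
time $(n/\eta)^{O_{\beta,D}(1)}$, and its output law has total-variation distance at most
$\eta$ from $\mu_A$.
\end{theorem}

\begin{corollary}[Approximate counting]\label{cor:count}
On the same event, for all $\xi,p\in(0,1/2]$, a randomized algorithm estimates
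$Z_{\beta,A}$ to relative error $\xi$, with failure probability at most $p$, in time
$(n/\xi)^{O_{\beta,D}(1)}\log(1/p)$.
\end{corollary}

Beyond elementary probability, the proofs use only It\^o calculus, the filtering
identities in Lemma~\ref{lem:sl}, and Gaussian concentration.

\subsection{Related work}

\subsubsection{Mixing and sampling}
Glauber dynamics was shown to mix rapidly for $\beta<1/4$ in \cite{EKZ}, up to about
$0.295$ in \cite{AKV}, for $\beta<1/2$ in \cite{Wang}, and slightly past $1/2$ in
\cite{BLO}. Algorithmic stochastic localization covers every $\beta<1$, with vanishing
error in normalized Wasserstein distance \cite{EMS,Celentano} and in total variation
\cite{LSS}. Huang, Mohanty, Rajaraman, and Wu \cite{HMRW} showed how a WPI leads to
guarantees for annealing. Davies, Lee, Sandhu, and Shi \cite{DLSS} proved a WPI for the
SK model when $\beta<1/2$.

\subsubsection{Functional inequalities for every $\beta<1$}
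The closest works are the three in Table~\ref{tab:compare}. Each runs stochastic
localization up to a large constant time, controls the posterior along the way through
the TAP equations, and ends with a separate Poincar\'e inequality in a strong field.
Hou, Liu, and Yu \cite{HLY} combine overlap concentration, tail bounds for the TAP
residual, approximate message passing (AMP), and the local convexity theorem of
\cite{Celentano}. Du, Huang, Mohanty, and Rajaraman \cite{DHMR} compare the covariance
with the inverse TAP Hessian by cavity expansions of cumulants. OpenAI \cite{OpenAI}
proves stability of all approximate TAP solutions and uniform estimates for products of
random matrices.

The last two works prove more than we do: they obtain a coefficient of the optimal
order $n$, and \cite{OpenAI} has no defect. Our exponent $\Gamma$ is of order
$1/(1-\beta_*)$, and we make no claim about worst-case starts.

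\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Coefficient & Defect & Failure probability & Main estimate\\
\midrule
\cite{HLY} & $\mathrm{poly}(n)$ & $n^{-M}$ & $n^{-D}$ & TAP residual and AMP geometry\\
\cite{DHMR} & $O(n)$ & $n^{-M}$ & $n^{-D}$ & covariance versus TAP Hessian\\
\cite{OpenAI} & $O(n)$ & $0$ & $o(1)$ & stability of approximate TAP solutions\\
This paper & $\mathrm{poly}(n,1/\eps,1/\delta)$ & any $\eps>0$ & any $\delta>0$
 & one scalar recursion\\
\bottomrule
\end{tabular}
\medskip
\caption{Stated Poincar\'e-type inequalities for the SK model at fixed $\beta<1$.
Here $M$ and $D$ are arbitrary constants.}
\label{tab:compare}
\end{table}

\subsubsection{Sources of the ideas}
The factor $\beta^2$ in our recursion is the branching number of the
information-percolation bounds of Abbe and Boix-Adser\`a \cite{AB} and of Polyanskiy and
Wu \cite{PW}, which concern static inference. We reach it through a dual form of the
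relation between information and estimation error \cite{Duncan,GSV}. Closing an equation
for the spin autocorrelation by removing one spin is a familiar idea in physics
\cite{SZ,Szamel}, and induction on the number of spins gave a spectral gap at very high
temperature in \cite{ABXY}. Lemma~\ref{lem:edge} is a weighted martingale estimate of a
classical kind \cite{Kazamaki}. Planting is used as in \cite{EMS,HLY}, pinning is one of
the localization schemes of \cite{CE}, and Appendix~\ref{app:contiguity} follows an
argument of Talagrand \cite[Section~2.2]{Talagrand}. The step that appears to be new is
Lemma~\ref{lem:recursion}: the information contraction survives a penalty on the
Dirichlet form, at the price of a constant factor in the penalty.

\subsection{AI disclosure}
This paper was written by an AI system. It has not been refereed or formally verified.

\section{Technical overview}

This section is motivation only, and the proofs do not depend on it.

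\subsection{Variance decomposition}
Call a function \emph{slow} if its Dirichlet form is very small. A WPI says that bounded
slow functions have small variance. Reveal the spins one at a time. The variance of $f$
is the sum of the variances of $n$ martingale increments, and each of these is controlled
by the conditional covariance of $f$ with the next spin. Since polynomial losses are
allowed, it is enough to show that no slow function is noticeably correlated with a
single spin.

We do this in the planted model, where the Gibbs distribution is the posterior law of a
hidden vector $X$. Revealing some coordinates of $X$ leaves a smaller planted model with
a Gaussian field $y$, so one family of models covers all the steps.

\subsection{The idealized case of a frozen label}
Imagine that the cube splits into pieces between which the dynamics never moves, and let
$U$ label the piece containing $X$. Imagine also that the pieces are unaffected by
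deleting a spin $k$ with its couplings, or by adding a field of comparable strength.
Given $X_k$, these couplings amount to a Gaussian observation of the other spins of
duration $\ell=\beta^2/n$. Let $\cF_s$ consist of the data of the smaller system and this
observation up to time $s$. Then
\begin{align*}
 \mathrm I(U;X_k\mid A,y)
 &\le\frac12\int_0^\ell\sum_{i\ne k}
   \E\bigl(\E[X_i\mid U,\cF_s]-\E[X_i\mid\cF_s]\bigr)^2\,\dd s\\
 &\le\int_0^\ell\sum_{i\ne k}\mathrm I(U;X_i\mid\cF_s)\,\dd s ,
\end{align*}
where $\mathrm I$ is mutual information. The first line combines data processing with the
information--estimation identity, and the second is Pinsker's inequality. The last
expression averages quantities of the same kind as the first, with total weight at most
$n\ell=\beta^2<1$. Hence $U$ carries no information about any spin.

\subsection{Slow functions in place of labels}
Actual bottlenecks are imperfect and depend on $A$. We therefore replace the mutual
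information by the best score that a predictor $u(\sigma)$ of one spin can achieve after
paying $\Lambda$ times its Dirichlet form. From the optimal predictor of spin $k$,
martingale representation produces predictors $v_{s,i}$ of the other spins in the
smaller system. Up to a small error, their total score is at least that of $u$, and
their total Dirichlet form is at most a constant multiple of that of $u$. The predictors
may depend on the disorder in any way. The result is the recursion
\[
 q(K\Lambda)\le\beta^2q(\Lambda)+K/\Lambda
\]
for the worst expected score $q$, with $K$ an absolute constant. It forces $q(\Lambda)$
to decay as a power of $\Lambda$, uniformly in $n$.

\subsection{From WPI to simulated annealing}
Gibbs distributions whose inverse temperatures differ by at most $1/n$ have a bounded
density ratio. The WPI then bounds the error made at each stage of the schedule, as in
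\cite{HMRW,HLY}.

\section{Preliminaries}

All distributions on a cube have full support, and $|\cdot|$ is the Euclidean norm. The
cube $\{\pm1\}^0$ is a single point. Until Section~\ref{sec:wpi} we fix $n\ge1$ and
$0<\beta<1$, and we put $\ell=\beta^2/n$.

\subsection{The planted model}
For a symmetric $k\times k$ matrix $A$ with zero diagonal and $y\in\R^k$, let
$\mu_{A,y}(\sigma)\propto\exp(\beta H_A(\sigma)+\ip y\sigma)$ on $\{\pm1\}^k$.

\begin{definition}[Planted model]
For $k\le n$ and $t\ge0$, let $\PP^{\mathrm{pl}}_{k,t}$ be the law of $(X,A,y)$, where $X$
is uniform on $\{\pm1\}^k$ and
\[
 A_{ij}=\frac\beta nX_iX_j+\frac{g_{ij}}{\sqrt n}\quad(i<j\le k),\qquad
 y_i=tX_i+\sqrt t\,g_i\quad(i\le k).
\]
The variables $g_{ij},g_i$ are standard Gaussians, independent of each other and of $X$.
\end{definition}

Note that the scaling uses $n$ for every $k$. By Bayes' rule, the conditional law of $X$
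given $(A,y)$ is $\mu_{A,y}$. The next lemma transfers bounds to the original model. Its
proof is in Appendix~\ref{app:contiguity}.

\begin{lemma}\label{lem:contiguity}
If $\beta\le\beta_*<1$, then every measurable $\Xi=\Xi(A)\ge0$ satisfies
\[
 \bigl(\E_{0,n}\sqrt\Xi\bigr)^2\le C_0\,\E^{\mathrm{pl}}_{n,0}\,\Xi ,
\]
where $C_0$ depends only on $\beta_*$.
\end{lemma}

\subsection{Dirichlet forms and slow information}
For a distribution $\nu$ on $\{\pm1\}^k$ we use the unnormalized Dirichlet form
\begin{equation}\label{eq:dirichlet}
 \cD_\nu(f)=\sum_{i=1}^k\E_\nu\Var_\nu[f\mid\sigma_{-i}]
 =\sum_{\{\sigma,\sigma'\}}
  \frac{\nu(\sigma)\nu(\sigma')}{\nu(\sigma)+\nu(\sigma')}\bigl(f(\sigma)-f(\sigma')\bigr)^2 ,
\end{equation}
where the last sum runs over the edges of the cube. Thus $\cD_\nu(f)=n\cE_\nu(f,f)$ when
$k=n$. Keeping only the terms $i\le j$ gives
\begin{equation}\label{eq:pin}
 \E_{\sigma\sim\nu}\,\cD_{\nu(\cdot\mid\sigma_{>j})}\bigl(f(\cdot,\sigma_{>j})\bigr)
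 \le\cD_\nu(f),
\end{equation}
where $\nu(\cdot\mid\sigma_{>j})$ is the conditional law of the first $j$ spins.

\begin{definition}[Slow information]
Let $m$ be the mean of $\nu$. For $i\le k$ and $\Lambda>0$, define
\begin{equation}\label{eq:info}
 I_{\Lambda,i}(\nu)=\max_{u:\{\pm1\}^k\to\R}
 \Bigl\{\E_\nu\bigl[(\sigma_i-m_i)u-\tfrac12u^2\bigr]-\Lambda\cD_\nu(u)\Bigr\}.
\end{equation}
\end{definition}

Equivalently, $2I_{\Lambda,i}(\nu)$ is the stationary autocovariance of spin $i$ under
rate-one-per-site Glauber dynamics, at an exponential time of mean $2\Lambda$. We use only
the variational form.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] We have $0\le I_{\Lambda,i}(\nu)\le1/2$. The maximizer in \eqref{eq:info} is
unique, depends continuously on $\nu$, and takes values in $[-2,2]$.
\item[(ii)] Every $f$ satisfies
$\Cov_\nu[f,\sigma_i]^2\le2I_{\Lambda,i}(\nu)\bigl(\Var_\nu[f]+2\Lambda\cD_\nu(f)\bigr)$.
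\end{enumerate}
\end{lemma}

\begin{proof}
The objective is a strictly concave quadratic function of $u$ with coefficients continuous
in $\nu$. It vanishes at $u=0$ and never exceeds $\Var_\nu[\sigma_i]/2$. Since
$|\sigma_i-m_i|\le2$, truncating $u$ to $[-2,2]$ cannot lower the expectation, and by
\eqref{eq:dirichlet} it cannot raise $\cD_\nu(u)$. This proves (i). For (ii), take
$u=\theta(f-\E_\nu f)$ and optimize over $\theta\in\R$.
\end{proof}

\subsection{Stochastic localization}
Let $X\sim\nu$ on $\{\pm1\}^k$, let $B$ be an independent standard Brownian motion in
$\R^k$, and put $Y_s=sX+B_s$. Write $(\cF_s)$ for the augmented filtration of $Y$. Let
$\nu_s(\tau)\propto\nu(\tau)\exp\ip{Y_s}\tau$, and let $m_s$ be the mean of $\nu_s$. This is
Eldan's localization process \cite{Eldan} in its filtering form.

\begin{lemma}[\cite{EM,KS}]\label{lem:sl}
The following statements hold.
\begin{enumerate}
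\item[(i)] The conditional law of $X$ given $\cF_s$ is $\nu_s$.
\item[(ii)] The process $W_s=Y_s-\int_0^sm_r\,\dd r$ is an $(\cF_s)$-Brownian motion, and
\[
 \dd\nu_s(\tau)=\nu_s(\tau)\ip{\tau-m_s}{\dd W_s}.
\]
\item[(iii)] For every bounded $\cF_\ell$-measurable $G$, there is a predictable process $Z$
with $\E\int_0^\ell|Z_s|^2\dd s<\infty$ such that
$\E[G\mid\cF_s]=\E G+\int_0^s\ip{Z_r}{\dd W_r}$ for $s\le\ell$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) are the usual filtering identities; see \cite[Section~III]{EM}. Since
$m_s$ is a Lipschitz function of $Y_s$, the process $Y$ is the strong solution of
$\dd Y_s=m_s\dd s+\dd W_s$. Thus $Y$ and $W$ generate the same filtration, and (iii) is
It\^o's representation theorem \cite[Sections~3.4 and~5.2]{KS}.

\section{Slow information bounds}\label{sec:slow}

Define
\[
 q(\Lambda)=\sup\bigl\{\E^{\mathrm{pl}}_{k,t}\,I_{\Lambda,i}(\mu_{A,y}):
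   1\le i\le k\le n,\ t\ge0\bigr\}\in[0,1/2],\qquad K=\e^{31}.
\]
The goal of this section is the following estimate.

\begin{theorem}[Decay of slow information]\label{thm:decay}
If $\max(\beta^2,1/2)\le\rho<1$, then $q(K^j)\le5K\rho^j$ for every integer $j\ge0$.
\end{theorem}

\subsection{A short Gaussian observation}\label{subsec:obs}
Consider the localization process of an arbitrary distribution $\nu$ on $\{\pm1\}^k$, where
$k\le n$, so that $k\ell\le1$. Suppose that for each $\tau\in\{\pm1\}^k$ we are given an
$\cF_\ell$-measurable random variable
\[
 G(\tau)\in[\e^{-6},\e^2].
\]
The martingale $G_s(\tau)=\E[G(\tau)\mid\cF_s]$ stays in the same interval. By
Lemma~\ref{lem:sl}(iii) we can write
\begin{equation}\label{eq:rep}
 \dd G_s(\tau)=G_s(\tau)\ip{v_s(\tau)}{\dd W_s},\qquad
 \E\int_0^\ell|v_s(\tau)|^2\,\dd s<\infty .
\end{equation}
Each coordinate $v_{s,i}$ is a random function on the cube. We first show that these
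functions are slow whenever $G$ is. Every stochastic integral in this subsection has an
integrand bounded by a deterministic multiple of $1+\sum_\tau|v_s(\tau)|$, and therefore
has mean zero.

\begin{lemma}\label{lem:edge}
We have
\[
 \E\int_0^\ell\sum_{i=1}^k\cD_{\nu_s}(v_{s,i})\,\dd s\le3\e^{23}\,\E\,\cD_{\nu_\ell}(G).
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Fix an edge $\{\tau,\tau'\}$ and set
\[
 c_s=\frac{\nu_s(\tau)\nu_s(\tau')}{\nu_s(\tau)+\nu_s(\tau')},\qquad
 \Delta_s=G_s(\tau)-G_s(\tau').
\]
By \eqref{eq:dirichlet}, it suffices to prove
\begin{equation}\label{eq:one-edge}
 \E\int_0^\ell c_s\,|v_s(\tau)-v_s(\tau')|^2\,\dd s\le3\e^{23}\,\E[c_\ell\Delta_\ell^2].
\end{equation}
We apply It\^o's formula to $\Phi_s=c_s\Delta_s^2\,G_s(\tau)^{-1/2}$. In the calculation,
$G,v$ denote the values at $(s,\tau)$, and $G',v'$ the values at $(s,\tau')$.

Let $p=\nu_s(\tau)/(\nu_s(\tau)+\nu_s(\tau'))$. Lemma~\ref{lem:sl}(ii) and It\^o's formula
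for $(a,b)\mapsto ab/(a+b)$ give
\[
 \dd c=c\bigl(\ip{\zeta}{\dd W}-\kappa\,\dd s\bigr),\qquad
 \zeta=(1-p)\tau+p\tau'-m_s,\qquad \kappa=p(1-p)|\tau-\tau'|^2 .
\]
Here $|\zeta|^2\le4k$, and $\kappa\le1$ because $|\tau-\tau'|^2=4$.

Next put $h=G'(v-v')$ and $z=\Delta v$. By \eqref{eq:rep},
\[
 \dd\Delta=\ip{h+z}{\dd W},\qquad
 \dd(G^{-1/2})=G^{-1/2}\bigl(-\tfrac12\ip v{\dd W}+\tfrac38|v|^2\dd s\bigr).
\]
Hence, with $w=2h+\frac32z$,
\begin{align*}
 \dd(\Delta^2G^{-1/2})
 &=G^{-1/2}\Bigl(\Delta\ip w{\dd W}
    +\bigl(|h+z|^2-\ip{h+z}z+\tfrac38|z|^2\bigr)\dd s\Bigr)\\
 &=G^{-1/2}\Bigl(\Delta\ip w{\dd W}+\bigl(\tfrac13|h|^2+\tfrac16|w|^2\bigr)\dd s\Bigr).
\end{align*}
By the product rule, the drift of $\Phi$ is
\[
 cG^{-1/2}\bigl(\tfrac13|h|^2+\tfrac16|w|^2+\Delta\ip w\zeta-\kappa\Delta^2\bigr)
 \ge\tfrac13cG^{-1/2}|h|^2-7k\Phi ,
\]
where we used
$\frac16|w|^2+\Delta\ip w\zeta\ge-\frac32|\zeta|^2\Delta^2\ge-6k\Delta^2$.
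Since $G^{-1/2}(G')^2\ge\e^{-13}$, the drift of $\e^{7ks}\Phi_s$ is at least
$\frac13\e^{-13}c\,|v-v'|^2$. Finally, $\Phi_0\ge0$ and
$\e^{7k\ell}\Phi_\ell\le\e^{10}c_\ell\Delta_\ell^2$. Taking expectations proves
\eqref{eq:one-edge}.
\end{proof}

We now use $v_{s,i}$ as a predictor of spin $i$ at time $s$.

\begin{lemma}\label{lem:obs}
For every $\Lambda>0$,
\[
 \E\log G(X)\le\Bigl(\E\sum_\tau\nu(\tau)G(\tau)-1\Bigr)
 +\int_0^\ell\sum_{i=1}^k\E\,I_{\Lambda,i}(\nu_s)\,\dd s
 +3\e^{23}\Lambda\,\E\,\cD_{\nu_\ell}(G).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sl}(i), the left side equals $\E\sum_\tau\nu_\ell(\tau)\log G_\ell(\tau)$.
By \eqref{eq:rep}, $\dd\log G_s=\ip{v_s}{\dd W_s}-\frac12|v_s|^2\dd s$. The product rule and
Lemma~\ref{lem:sl}(ii) therefore yield
\[
 \E\log G(X)=\sum_\tau\nu(\tau)\log\E G(\tau)
 +\E\int_0^\ell\sum_{i=1}^k
 \E_{\tau\sim\nu_s}\bigl[(\tau_i-m_{s,i})v_{s,i}(\tau)-\tfrac12v_{s,i}(\tau)^2\bigr]\dd s .
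\]
In the first sum, use $\log x\le x-1$. By the definition \eqref{eq:info}, the inner
expectation is at most $I_{\Lambda,i}(\nu_s)+\Lambda\cD_{\nu_s}(v_{s,i})$.
Lemma~\ref{lem:edge} completes the proof.
\end{proof}

\subsection{Deleting one spin}

\begin{lemma}\label{lem:recursion}
For every $\Lambda>0$, we have $q(K\Lambda)\le\beta^2q(\Lambda)+K/\Lambda$.
\end{lemma}

\begin{proof}
Fix $1\le k\le n$ and $t\ge0$. Let $(X,A,y)\sim\PP^{\mathrm{pl}}_{k,t}$, and let $m$ be the
mean of $\mu=\mu_{A,y}$. By permutation symmetry it suffices to bound
$\E\,I_{K\Lambda,k}(\mu)$. Let $u$ be the maximizer defining $I_{K\Lambda,k}(\mu)$. By
Lemma~\ref{lem:basic}(i), it is a measurable function of $(A,y)$ and $|u|\le2$. We write
configurations as $(\tau,b)\in\{\pm1\}^{k-1}\times\{\pm1\}$.

\smallskip
\noindent\emph{Step 1: view the last row as an observation.}
Let $(X',A',y')$ be the restriction of $(X,A,y)$ to the first $k-1$ coordinates, and put
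$\nu=\mu_{A',y'}$. Take a standard Brownian motion $B$ in $\R^{k-1}$, independent of
$(X,A',y)$. We may generate the last row of $A$ by
\[
 Y_s=sX'+B_s,\qquad (\beta A_{ik})_{i<k}=X_kY_\ell ,
\]
because, given $(X,A',y)$, the coordinates of $X_kY_\ell$ are independent
$N(\ell X_iX_k,\ell)$ variables. Let $\mathcal G$ be the sigma-field generated by
$(A',y',X_k,y_k)$. The pair $(X_k,y_k)$ is independent of $(X',A',y')$, so $X'$ has law $\nu$
given $\mathcal G$. Thus, given $\mathcal G$, the path $Y$ drives the localization process
$\nu_s=\mu_{A',y'+Y_s}$ of $\nu$. Moreover,
\begin{equation}\label{eq:cavity}
 \mu(\tau,b)\propto\nu(\tau)\exp\bigl(by_k+bX_k\ip{Y_\ell}\tau\bigr),
 \qquad\text{so that}\qquad \nu_\ell=\mu(\cdot\mid\sigma_k=X_k).
\end{equation}
The triple $(X',A',y'+Y_s)$ has law $\PP^{\mathrm{pl}}_{k-1,t+s}$. Consequently,
\begin{equation}\label{eq:contract}
 \int_0^\ell\sum_{i<k}\E\,I_{\Lambda,i}(\nu_s)\,\dd s\le(k-1)\ell\,q(\Lambda)\le\beta^2q(\Lambda).
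\end{equation}

\smallskip
\noindent\emph{Step 2: choose $G$.}
For $b=\pm1$ and $r\in[-2,2]$, define
\[
 \psi_b(r)=\exp\bigl((b-m_k)r-\tfrac12r^2\bigr),\qquad
 G(\tau)=\psi_{X_k}\bigl(u(\tau,X_k)\bigr).
\]
The functions $\psi_b$ take values in $[\e^{-6},\e^2]$ and are $4\e^2$-Lipschitz. By
\eqref{eq:cavity}, given $\mathcal G$, each $G(\tau)$ is a function of $Y_\ell$. So $G$ meets the
assumptions of Section~\ref{subsec:obs} in dimension $k-1$. Since $X$ has law $\mu$ given
$(A,y)$, the optimality of $u$ gives
\begin{equation}\label{eq:score}
 \E\log G(X')=\E\bigl[(X_k-m_k)u(X)-\tfrac12u(X)^2\bigr]
 =\E\,I_{K\Lambda,k}(\mu)+K\Lambda\,\E\,\cD_\mu(u).
\end{equation}
For the same reason, the Lipschitz bound, \eqref{eq:cavity}, and \eqref{eq:pin} give
\begin{equation}\label{eq:energy}
 \E\,\cD_{\nu_\ell}(G)\le16\e^4\,\E\,\cD_{\nu_\ell}\bigl(u(\cdot,X_k)\bigr)
 \le16\e^4\,\E\,\cD_\mu(u).
\end{equation}

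\smallskip
\noindent\emph{Step 3: bound the mean of $G$.}
Let $\pi_b=\mu(\sigma_k=b)$ and $\pi_*=\min(\pi_{+1},\pi_{-1})$. By Hoeffding's lemma,
$\sum_b\pi_b\psi_b(r)\le1$ for every $r$. Apply this with $r=u(\tau,b_0)$, where $b_0$ is a
sign of largest probability. Writing $\partial u(\tau)=u(\tau,+1)-u(\tau,-1)$, we obtain
\[
 \E[G(\tau)\mid A,y]=\sum_b\pi_b\,\psi_b\bigl(u(\tau,b)\bigr)
 \le1+4\e^2\pi_*|\partial u(\tau)| .
\]
Let $c(\tau)$ be the weight in $\cD_\mu$ of the edge joining $(\tau,+1)$ and $(\tau,-1)$. Then
$\sum_\tau c(\tau)\,\partial u(\tau)^2\le\cD_\mu(u)$, and \eqref{eq:cavity} gives
\[
 \frac{\pi_*^2}{c(\tau)}=\sum_b\frac{\pi_*^2}{\mu(\tau,b)}
 \le\sum_b\frac{\pi_b^2}{\mu(\tau,b)}=\E\Bigl[\frac1{\nu_\ell(\tau)}\Bigm|A,y\Bigr].
\]
By the arithmetic--geometric mean inequality,
\[
 4\e^2\,\nu(\tau)\pi_*|\partial u(\tau)|
 \le\Lambda c(\tau)\,\partial u(\tau)^2+\frac{4\e^4}\Lambda\,\frac{\nu(\tau)^2\pi_*^2}{c(\tau)} .
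\]
As $\nu$ is determined by $(A,y)$, the last three displays imply
\[
 \E\sum_\tau\nu(\tau)G(\tau)-1
 \le\Lambda\,\E\,\cD_\mu(u)+\frac{4\e^4}\Lambda\,\E\sum_\tau\frac{\nu(\tau)^2}{\nu_\ell(\tau)} .
\]
The final sum equals $\sum_{\tau,\tau'}\nu(\tau)\nu(\tau')\exp\ip{\ell X'+B_\ell}{\tau'-\tau}$.
We have $\ell\ip{X'}{\tau'-\tau}\le2k\ell\le2$ and
$\E\exp\ip{B_\ell}{\tau'-\tau}\le\e^{2k\ell}\le\e^2$, and $B$ is independent of $\nu$. Therefore
\begin{equation}\label{eq:mean}
 \E\sum_\tau\nu(\tau)G(\tau)-1\le\Lambda\,\E\,\cD_\mu(u)+4\e^8/\Lambda .
\end{equation}

\smallskip
\noindent\emph{Step 4: combine the bounds.}
Apply Lemma~\ref{lem:obs} conditionally on $\mathcal G$ and take expectations. Substituting
\eqref{eq:contract}--\eqref{eq:mean}, we find
\[
 \E\,I_{K\Lambda,k}(\mu)+K\Lambda\,\E\,\cD_\mu(u)
 \le\beta^2q(\Lambda)+\frac{4\e^8}\Lambda+(1+48\e^{27})\Lambda\,\E\,\cD_\mu(u).
\]
The quantity $\E\,\cD_\mu(u)$ is finite because $|u|\le2$. Since $K=\e^{31}$ exceeds both
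$1+48\e^{27}$ and $4\e^8$, the lemma follows on taking the supremum over $k$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $a_j=\rho^{-j}q(K^j)$. Then $a_0\le1/2$, and Lemma~\ref{lem:recursion} gives
\[
 a_{j+1}\le a_j+\rho^{-j-1}K^{1-j}\le a_j+2K(2/K)^j .
\]
Summing the geometric series yields $a_j\le1/2+4K\le5K$.
\end{proof}

\section{Weak Poincar\'e inequalities and simulated annealing}\label{sec:wpi}

\subsection{Proof of the weak Poincar\'e inequality}
For any distribution $\mu$ on $\{\pm1\}^n$, let
\[
 S_\Lambda(\mu)=\sum_{k=1}^n\E_{\sigma\sim\mu}\,I_{\Lambda,k}\bigl(\mu(\cdot\mid\sigma_{>k})\bigr).
\]
This is the total slow information met while revealing the spins in the order $n,\dots,1$.

\begin{lemma}\label{lem:criterion}
If $\eps>0$ and $nS_\Lambda(\mu)\le\eps$, then every $f$ satisfies
$\Var_\mu[f]\le\Lambda\cD_\mu(f)+\eps\osc(f)^2$.
\end{lemma}

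\begin{proof}
Normalize $\osc(f)=1$ and put $V=\Var_\mu[f]$. Draw $X\sim\mu$, let
$\mu^{(k)}=\mu(\cdot\mid\sigma_{>k}=X_{>k})$, and let $f_k=f(\cdot,X_{>k})$. Orthogonality of
martingale increments gives
\[
 V=\sum_{k=1}^n\E\Var_{\mu^{(k)}}\bigl[\E_{\mu^{(k)}}[f_k\mid\sigma_k]\bigr].
\]
The conditional expectation is an affine function of $\sigma_k$ with some slope
$a\in[-1/2,1/2]$, and its variance is $a\Cov_{\mu^{(k)}}[f_k,\sigma_k]$. By
Lemma~\ref{lem:basic}(ii) and Cauchy--Schwarz,
\[
 V^2\le\frac14\Bigl(\sum_k\E\bigl|\Cov_{\mu^{(k)}}[f_k,\sigma_k]\bigr|\Bigr)^2
 \le\frac{S_\Lambda(\mu)}2\sum_k
   \E\bigl[\Var_{\mu^{(k)}}[f_k]+2\Lambda\cD_{\mu^{(k)}}(f_k)\bigr].
\]
By the law of total variance and \eqref{eq:pin}, each term of the last sum is at most
$V+2\Lambda\cD_\mu(f)$. Hence $V^2\le\eps V/2+\eps\Lambda\cD_\mu(f)$. If $V\le\eps$, there is
nothing to prove. Otherwise, dividing by $V$ gives $V\le\eps/2+\Lambda\cD_\mu(f)$.
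\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
When $\beta=0$, the Efron--Stein inequality gives $\Var_{\mu_A}[f]\le n\cE_{\mu_A}(f,f)$,
which suffices for any $C\ge1$. Assume $0<\beta\le\beta_*$, and set
\[
 \rho=\max(\beta_*^2,1/2),\qquad \Gamma=\frac{2\log K}{\log(1/\rho)} .
\]

First take $(X,A)$ from $\PP^{\mathrm{pl}}_{n,0}$, so that $X$ has law $\mu_A$ given $A$. Let
$A^{(k)}$ be the upper left $k\times k$ block of $A$. Then
$\mu_A(\cdot\mid\sigma_{>k}=X_{>k})=\mu_{A^{(k)},y}$, where
\[
 y_i=\beta\sum_{j>k}A_{ij}X_j=(n-k)\ell X_i+\sqrt\ell\sum_{j>k}g_{ij}X_j\qquad(i\le k).
\]
Given $(X,A^{(k)})$, the noise terms are independent $N(0,(n-k)\ell)$ variables. Hence
$(X_{\le k},A^{(k)},y)$ has law $\PP^{\mathrm{pl}}_{k,(n-k)\ell}$, and
$\E^{\mathrm{pl}}_{n,0}S_\Lambda(\mu_A)\le nq(\Lambda)$. By Theorem~\ref{thm:decay}, the variable
\[
 \Xi(A)=\sum_{j\ge0}\rho^{-j/2}\,nS_{K^j}(\mu_A)
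 \qquad\text{satisfies}\qquad
 \E^{\mathrm{pl}}_{n,0}\,\Xi\le\frac{5Kn^2}{1-\sqrt\rho}.
\]

Lemma~\ref{lem:contiguity} now gives $\E_{0,n}\sqrt\Xi\le C_1n$ for some $C_1\ge1$ depending
only on $\beta_*$. By Markov's inequality, $\Xi\le R:=(C_1n/\delta)^2$ with
$\PP_{0,n}$-probability at least $1-\delta$. Fix a matrix $A$ with this property. Given
$\eps\in(0,1]$, let $j=\lceil2\log(R/\eps)/\log(1/\rho)\rceil\ge0$. Then
\[
 nS_{K^j}(\mu_A)\le R\rho^{j/2}\le\eps,\qquad K^j\le K(R/\eps)^\Gamma .
\]
Lemma~\ref{lem:criterion} with $\Lambda=K^j$ proves the theorem, with $C=KC_1^{2\Gamma}$.
\end{proof}

\subsection{Simulated annealing}
The rest is the standard deduction from \cite{HMRW,HLY}, included for completeness. As in
\cite{HLY}, real arithmetic, exponentials, and uniform random draws have unit cost. Let
$C,\Gamma$ be given by Theorem~\ref{thm:wpi} with $\beta_*=\beta$. For an accuracy
$\eta\in(0,1)$, put
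\[
 \eps=\Bigl(\frac\eta{6n}\Bigr)^2,\qquad R_\eps=Cn\bigl(n^{2D+6}/\eps\bigr)^\Gamma,
 \qquad N=\lceil R_\eps/\eps\rceil .
\]
For $0\le j\le n$, write $\beta_j=j\beta/n$ and $\mu_j=\mu_{\beta_j,A}$.

\begin{algorithm}\label{alg:anneal}
Start at a uniform point of $\{\pm1\}^n$. For $j=1,\dots,n$ in turn, perform $N$ steps of
Glauber dynamics for $\mu_j$. Return the final configuration.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
The running time is $O(n^2N)$, which has the stated form. Each $H_A(\sigma)$ is a centered
Gaussian of variance at most $n/2$, so $\max_\sigma|H_A(\sigma)|\le n$ except with probability
at most $2(2/\e)^n$. Apply Theorem~\ref{thm:wpi} at $\beta_1,\dots,\beta_n$ with
$\delta=n^{-D-2}$. For large $n$, all these events hold together with probability at least
$1-n^{-D}$, and none depends on $\eta$. Fix $A$ in their intersection.

Let $P_j$ be the Glauber kernel of $\mu_j$. By reversibility, the density of $\mu_{j-1}P_j^r$
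with respect to $\mu_j$ is $f_r=P_j^rf_0$, where
\[
 f_0=\frac{\mu_{j-1}}{\mu_j}=\e^{-\beta H_A/n}\,\E_{\mu_{j-1}}\e^{\beta H_A/n}\le\e^2 .
\]
Thus $0\le f_r\le\e^2$. Put $V_r=\Var_{\mu_j}[f_r]$. The kernel $P_j$ is an average of
orthogonal projections in $L^2(\mu_j)$, so its spectrum lies in $[0,1]$ and
\[
 V_r-V_{r+1}=\ip{f_r}{(1-P_j^2)f_r}_{\mu_j}\ge\ip{f_r}{(1-P_j)f_r}_{\mu_j}=\cE_{\mu_j}(f_r,f_r).
\]
For $r<N$, the WPI gives $V_N\le V_r\le R_\eps(V_r-V_{r+1})+\e^4\eps$. Averaging over $r$, we
get $V_N\le\e^4(R_\eps/N+\eps)\le2\e^4\eps$. Therefore
\[
 d_{\mathrm{TV}}(\mu_{j-1}P_j^N,\mu_j)\le\tfrac12\sqrt{V_N}\le6\sqrt\eps=\eta/n .
\]
Markov kernels contract total variation. By the triangle inequality, the law of the
configuration after stage $j$ is thus within $j\eta/n$ of $\mu_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
We have $Z_{\beta,A}=2^n\prod_{j=1}^nr_j$, where $r_j=\E_{\mu_{j-1}}\e^{\beta H_A/n}$, and the
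integrand lies in $[1/\e,\e]$. Take $\eta=\xi/(4\e^2n)$. Estimate $r_j$ by averaging this
integrand over $\lceil8\e^4n^2\xi^{-2}\log(2n/p)\rceil$ independent runs of
Algorithm~\ref{alg:anneal}, each stopped after stage $j-1$. The bias is at most
$\e\eta=\xi/(4\e n)$. By Hoeffding's inequality, the average deviates from its mean by more than
$\xi/(4\e n)$ with probability at most $p/n$. So, with probability at least $1-p$, every $r_j$ is
estimated to relative error $\xi/(2n)$. The resulting estimate of $Z_{\beta,A}$ is then correct up
to a factor in $[1-\xi/2,\e^{\xi/2}]\subseteq[1-\xi,1+\xi]$.
\end{proof}

\appendix

\section{Contiguity of the planted model}\label{app:contiguity}

We use Gaussian concentration in the following form \cite[Theorem~5.5]{BLM}. If $g$ is a
standard Gaussian vector and $F$ is $1$-Lipschitz, then
\begin{equation}\label{eq:gauss}
 \E\exp\bigl(\lambda(F(g)-\E F(g))\bigr)\le\exp(\lambda^2/2)\qquad(\lambda\in\R).
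\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:contiguity}]
Assume $n\ge2$, since otherwise $A=0$. Under $\PP_{0,n}$, the vector $g=(\sqrt nA_{ij})_{i<j}$ is
standard Gaussian. In the planted model, given $X=x$, it is shifted by
$\theta_x=(\beta x_ix_j/\sqrt n)_{i<j}$. The planted law of $A$ therefore has density
\[
 L(g)=2^{-n}\sum_{x\in\{\pm1\}^n}\exp\bigl(\ip{\theta_x}g-|\theta_x|^2/2\bigr)
\]
with respect to $\PP_{0,n}$. By Cauchy--Schwarz,
$(\E_{0,n}\sqrt\Xi)^2\le\E_{0,n}[L^{-1}]\;\E^{\mathrm{pl}}_{n,0}\Xi$. It remains to bound
$\E_{0,n}[L^{-1}]$.

Let $x,x'$ be independent and uniform on the cube, and put $T=\ip x{x'}^2/(2n)$. For
$0\le a<1$ and $\gamma\sim N(0,1)$,
\[
 \E\,\e^{aT}=\E\cosh^n\bigl(\gamma\sqrt{a/n}\bigr)\le\E\,\e^{a\gamma^2/2}=(1-a)^{-1/2}.
\]
We have $\ip{\theta_x}{\theta_{x'}}=\beta^2(T-1/2)\le\beta_*^2T$. Using the last display with
$a=(1+\beta_*^2)/2$, we find $C_2\ge1$, depending only on $\beta_*$, such that
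\[
 \E_{0,n}L^2=\E\,\e^{\ip{\theta_x}{\theta_{x'}}}\le C_2,\qquad
 \E_{0,n}|\nabla L|^2=\E\bigl[\ip{\theta_x}{\theta_{x'}}\e^{\ip{\theta_x}{\theta_{x'}}}\bigr]
 \le\E\bigl[T\e^{\beta_*^2T}\bigr]\le C_2 .
\]
Since $\E_{0,n}L=1$, the Paley--Zygmund and Markov inequalities show that the set
\[
 U=\{g:L(g)\ge1/2,\ |\nabla L(g)|\le3C_2\}
\]
has probability at least $1/(4C_2)-1/(9C_2)\ge1/(8C_2)$.

The function $\log L$ is convex, and its gradient has norm at most $6C_2$ on $U$. Comparing it
with its tangent planes at points of $U$ gives, for every $g$,
\[
 \log L(g)\ge-\log2-6C_2F(g),\qquad F(g)=\operatorname{dist}(g,U).
\]
As $F$ vanishes on $U$, inequality \eqref{eq:gauss} with $\lambda=-1$ gives
$\E F\le\frac12+\log(8C_2)$. With $\lambda=6C_2$ it gives
\[
 \E_{0,n}[L^{-1}]\le2\exp\bigl(6C_2\,\E F+18C_2^2\bigr),
\]
which is bounded in terms of $\beta_*$ alone.
\end{proof}

\end{document}
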